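\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newtheorem{notn}{Notation}
\newtheorem{problem}{Problem}
\newcommand{\Q}{\mathbb{Q}}

\title{Redundant data points in $p$-adic linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A hyperplane fitted to data in a $p$-adic metric is determined by a few of the
observations. Baker, McCallum and Pattinson proved that, on a non-degenerate
dataset, the $p$-adic sum of residuals of an affine function of $n$ variables
attains its minimum, and that every minimiser fits at least $n+1$ observations
exactly. Their proof moves a hyperplane repeatedly, gaining data points as it
goes.

We give a shorter proof with no moving hyperplane and no iteration. The
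condition that one model be as close as another to every data point is a system
of inequalities. A single identity shows that a minimal equivalent subsystem
involves only affinely independent points, and the theorem follows by
interpolating those points.
\end{abstract}
\keywords{machine learning, $p$-adic geometry, linear regression}
\subjclass[2010]{11D88, 62J99}
\maketitle

\section{Introduction}

When data is arranged in a tree, the natural measure of a prediction's error is
how early it branches away from the correct answer. The $p$-adic metric measures
error in this way, and regression with it behaves quite differently from
ordinary least squares. A least squares hyperplane may miss every observation.
By the Hyperplane Intersection Theorem of Baker, McCallum and Pattinson
\cite[Theorem~1]{bmp}, a $p$-adically optimal hyperplane with $n$ input
variables meets at least $n+1$ of them.

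Why should fitting a few points exactly do no harm at the others?

An affine dependence among the inputs forces a linear relation among the
residuals. A $p$-adic sum is no larger than its largest term, so in such a
relation the bounds on the smaller terms already enforce the bound on the
largest. One of the points involved is therefore redundant. A set of points with
no redundancy must be affinely independent, and affinely independent points can
be fitted exactly. This is the whole of our argument.

\subsection{Structure of the paper}

Sections \ref{overview} and \ref{regression} fix notation. Section \ref{main}
proves the theorem and compares the proof with the original. Sections
\ref{poly} and \ref{implications} record consequences for polynomials and for
other loss functions, and we end with an open problem.

The case $n=1$ is due to Baker and Molla-Aliod \cite{bm}, and the general case
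is from \cite{bmp}. Two later papers treat other losses. Martins
\cite[Proposition~7]{martins} shows that some minimiser of the largest residual
meets $n+1$ data points, provided that every $n+1$ of the inputs are affinely
independent. Lezeau, Fam, Monod and Ren \cite{lfmr} obtain an analogue for
squared residuals from a general theorem about minima on polydisc spaces; see
their Theorem~55, Corollary~68 and the accompanying discussion.

Solving a linear relation for its largest term is a classical device. It is the
usual way to show that finitely generated torsion-free modules over a valuation
ring are free. The work closest in method to ours is that of Chernikov and
Mennen, who use the device to prove a strong Radon theorem over valued fields
\cite[Proposition~2.8]{cm}. Their breadth theorem \cite[Theorem~4.3]{cm} is a
general statement about redundancy in intersections of non-Archimedean convex
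sets. Our contribution is the observation that the regression theorem comes
straight from a minimal system of inequalities. The proof invokes none of the
results just cited.

\section{A brief reminder of the $p$-adic absolute value}\label{overview}

Fix a prime $p$. Put $|0|_p=0$, and $|p^v a/b|_p=p^{-v}$ for integers $v,a,b$
with $p\nmid ab$. This absolute value is multiplicative, vanishes only at $0$,
and satisfies the strong triangle inequality
\[
  |\pm t_1\pm\cdots\pm t_m|_p\le\max\bigl(|t_1|_p,\ldots,|t_m|_p\bigr).
\]
We need nothing else about it.

\section{Multivariate $p$-adic linear regression}\label{regression}

A dataset consists of inputs $X_1,\ldots,X_k\in\Q^n$ and outputs
$y_1,\ldots,y_k\in\Q$.

\begin{notn}
We write $(X,1)\in\Q^{n+1}$ for $X\in\Q^n$ with a $1$ appended, so that the
affine functions are those of the form $F(X)=V\cdot(X,1)$ with $V\in\Q^{n+1}$.
The residuals and the loss of $F$ are
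\[
  r_i(F)=F(X_i)-y_i,\qquad L(F)=\sum_{i=1}^k|r_i(F)|_p.
\]
\end{notn}

\begin{problem}
Minimise $L(F)$ over all affine functions $F:\Q^n\to\Q$.
\end{problem}

As in \cite{bmp}, the dataset is \emph{non-degenerate} if the only affine
function vanishing at every $X_i$ is zero. Equivalently, the vectors $(X_i,1)$
span $\Q^{n+1}$.

Call $B\subseteq\{1,\ldots,k\}$ a \emph{basis} if the vectors $(X_i,1)$ indexed
by $B$ form a basis of $\Q^{n+1}$. Such a set has $n+1$ elements, and there is
exactly one affine function $H_B$ with $H_B(X_i)=y_i$ for all $i\in B$.

\section{Hyperplane Intersection Theorem}\label{main}

The following is \cite[Theorem~1]{bmp}. The statement there also assumes that
equal inputs have equal outputs, which we do not need.

\begin{thm}\label{core}
For a non-degenerate dataset, some affine function minimises $L$. Every
minimiser $M$ satisfies $M(X_i)=y_i$ for all $i$ in some basis, and hence for
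at least $n+1$ distinct values of $i$.
\end{thm}

\begin{proof}
Fix any affine function $F$, and consider these $k$ inequalities in an unknown
affine function $G$:
\begin{equation}\label{system}
  |r_i(G)|_p\le|r_i(F)|_p\qquad(1\le i\le k).
\end{equation}
Let $S$ be a minimal set of indices whose inequalities imply all $k$ of them.
We claim that the vectors $(X_i,1)$, $i\in S$, are linearly independent.

If not, then $\sum_{i\in C}c_i(X_i,1)=0$ for some non-empty $C\subseteq S$ and
non-zero rationals $c_i$. Choose $j\in C$ with $|c_jr_j(F)|_p$ largest. The sum
$\sum_{i\in C}c_ir_i(G)=-\sum_{i\in C}c_iy_i$ is the same for every affine $G$,
so
\begin{equation}\label{identity}
  c_jr_j(G)=\sum_{i\in C}c_ir_i(F)-\sum_{i\in C\setminus\{j\}}c_ir_i(G).
\end{equation}
If $G$ satisfies the inequalities indexed by $S\setminus\{j\}$, each term on the
right has absolute value at most $|c_jr_j(F)|_p$. By the strong triangle
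inequality so does the left side, and cancelling $|c_j|_p$ gives inequality $j$.
Thus $j$ could be dropped from $S$, contrary to minimality. This proves the
claim.

By non-degeneracy, $S$ extends to a basis $B$. The residuals of $H_B$ vanish on
$B$, so $H_B$ satisfies the inequalities indexed by $S$, and therefore all of
\eqref{system}. Summing over $i\notin B$ gives
\begin{equation}\label{gain}
  L(H_B)\le L(F)-\sum_{i\in B}|r_i(F)|_p.
\end{equation}
Since $F$ was arbitrary, the best of the finitely many functions $H_B$ minimises
$L$. If $F$ is itself a minimiser, then \eqref{gain} forces $r_i(F)=0$ for all
$i\in B$.
\end{proof}

\begin{remark}
Like the proof in \cite{bmp}, this one is valid over any field with a
non-Archimedean absolute value.
\end{remark}

\subsection{Comparison with the original proof}

The proof in \cite{bmp} could be written more briefly than it is, so it is
fairer to compare steps than pages. Even in condensed form, it has to:
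\begin{enumerate}
\item construct a non-zero affine function $\phi$ vanishing at the inputs that
  $F$ already fits;
\item form the step sizes $-r_i(F)/\phi(X_i)$, setting aside the indices where
  these are undefined, and select the smallest;
\item check that this step along $\phi$ keeps the old zero residuals, creates a
  new one and enlarges no other;
\item repeat, and show that the process ends in a fixed finite set of functions.
\end{enumerate}
The proof above works on the dual side, with a relation among the inputs in place
of a function vanishing on them. It shares with the original one extremal choice
of index and one use of the strong triangle inequality. But it has no step sizes,
no intermediate functions and no process whose progress must be tracked. It also
has no cases: we never divide by a residual, so the points that $F$ already fits
are treated like all the others. Both halves of the theorem are read off from
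\eqref{gain}.

Step (4) also contains a subtlety that disappears here. It is asserted in
\cite{bmp} that only finitely many affine functions pass through $n+1$ distinct
data points, and this can fail for $n\ge2$. Take the inputs $(0,0)$, $(1,0)$,
$(2,0)$, $(0,1)$, with all outputs zero. Every function $(x_1,x_2)\mapsto tx_2$
fits the first three. The original argument is repaired by continuing until the
fitted inputs span $\Q^n$ affinely. In our proof the candidates are indexed by
bases from the outset.

\section{Polynomial corollary}\label{poly}

The polynomial version in \cite{bmp} follows by the substitution used there.

\begin{corollary}
Let $(x_1,y_1),\ldots,(x_k,y_k)\in\Q^2$, with at least $n+1$ different values
among the $x_i$. Then $\sum_i|P(x_i)-y_i|_p$ attains a minimum over rational
polynomials $P$ of degree at most $n$, and every minimiser has $P(x_i)=y_i$ for
at least $n+1$ indices $i$.
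\end{corollary}

\begin{proof}
Polynomials of degree at most $n$ correspond to affine functions of
$(x,x^2,\ldots,x^n)$. A non-zero one has at most $n$ roots, so the inputs
$X_i=(x_i,x_i^2,\ldots,x_i^n)$ are non-degenerate. Apply Theorem~\ref{core}.
\end{proof}

\section{Implications of the proof for machine learning}\label{implications}

Throughout this section the dataset is non-degenerate.

\subsection{Other loss functions}

The loss plays no part in the proof until \eqref{gain}. What comes before shows
that for every $F$, some $H_B$ is at least as close to each individual data
point. (This is also implicit in the termwise estimates of \cite{bmp}.) So any
loss that is non-decreasing in each $|r_i|_p$ is minimised by some $H_B$. If the
loss is strictly increasing in each $|r_i|_p$, every minimiser has this form.
This covers the largest residual and the sum of squares respectively, with no
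general position assumption.

\subsection{Algorithm}

When the loss is the largest residual, redundant points can be identified without
looking at the outputs. Begin with all $k$ indices. While more than $n+1$ remain,
find a relation $\sum_{i\in C}c_i(X_i,1)=0$ with non-zero coefficients on a
non-empty set $C$ of remaining indices, and delete a $j\in C$ with $|c_j|_p$
largest. Each deletion preserves the span, so after $k-n-1$ deletions a basis $B$
is left.

\begin{corollary}\label{maxloss}
For this basis $B$ and any outputs $y_1,\ldots,y_k$, the function $H_B$ minimises
$\max_i|r_i(F)|_p$ over all affine $F$.
\end{corollary}

\begin{proof}
Fix $F$ and put $e=\max_i|r_i(F)|_p$. At each deletion, \eqref{identity} shows
that if $|r_i(G)|_p\le e$ at the surviving indices, then
$|c_jr_j(G)|_p\le|c_j|_p\,e$, and so $|r_j(G)|_p\le e$ too. The residuals of
$H_B$ vanish on $B$. Undoing the deletions in turn gives $|r_i(H_B)|_p\le e$ for
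all $i$.
\end{proof}

\section{Open problems}

For fixed inputs, Corollary~\ref{maxloss} gives a single basis that minimises the
largest residual whatever the outputs are. For the sum of residuals, how small can
a family of bases be if it must contain an optimal one for every choice of
outputs? Theorem~\ref{core} gives only the bound $\binom{k}{n+1}$.

\section{Conclusion}

The Hyperplane Intersection Theorem comes down to one fact about redundancy. When
we ask a model to do as well as a given one at affinely dependent points, one of
those demands follows from the others. The demands that matter therefore concern
independent points, and they can all be met with no error.

\end{document}
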